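\documentclass[reprint,pre,aps,amsmath,amssymb]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Cascade of Reweightings for Model-Free Multi-Scale Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The top eigenvalue $\Gamma$ of the covariance of a group of points is the temperature at which deterministic annealing splits that group. Call a subset a cluster if it cannot gain more than a fraction $\xi\le 1/4$ of its mass, even with fractional memberships, unless its $\Gamma$ grows by more than a factor $16$. We prove that a randomised polynomial-time algorithm lists all the clusters of any finite set of points, at all scales and in any dimension, each as a soft subset with relative error at most $2\xi$. No mixture model and no separation of means is assumed. The proof rests on a container theorem: for fixed $\lambda,\gamma\in(0,1)$, one can compute polynomially many soft subsets with $\Gamma\le(1+\gamma)T/(1-\lambda)$ such that every subset with $\Gamma\le T$ has a fraction $\lambda$ of its mass in one of them. The factor $1/(1-\lambda)$ is optimal. We also obtain a polynomial-time approximation scheme for the smallest $\Gamma$ among soft subsets of prescribed mass. The algorithm is a cascade of reweightings that differs from annealed Expectation-Maximisation, and the exponents in its running time are large.
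\end{abstract}

\maketitle

\section{Introduction}

Statistical physics describes clustering as a cooling process. In deterministic annealing \cite{Rose1990,Rose1998}, the common variance of a Gaussian mixture plays the role of a temperature. Centres that jointly represent a group of points lose linear stability when this temperature falls below $\Gamma$, the largest eigenvalue of the covariance of the group. Every group thus has a critical temperature, which measures its squared size without reference to the dimension.

Bonnaire, Decelle and Aghanim \cite{Bonnaire} turned this fact into a tool for exploring data. They follow $\Gamma$ for each component while the Expectation-Maximisation (EM) algorithm is annealed, and read from the successive transitions the number of clusters, their sizes and their hierarchy. Their examples include a tight cluster lying inside a wide one. In this picture a cluster is born at the critical temperature of a larger group and survives down to its own, so that it is recognised by a \emph{gap} between the two. A related notion of persistence is used in Ref.~\cite{Srivastava}. The evidence in Ref.~\cite{Bonnaire} is numerical, apart from local stability calculations, and it raises a general question. Can all the groups protected by such a gap be found efficiently, when nothing is known about the data?

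Existing guarantees do not answer this question. EM has bad local maxima \cite{Jin}, and the global convergence theorem of Ref.~\cite{Zhou} concerns well-separated Gaussian mixtures. Minimising $\Gamma$ over reweightings of the data is a basic, non-convex problem of robust statistics, well understood up to constant factors when most of the data are kept \cite{CDG,ZJS}. For a group of small mass fraction $\alpha$ with $\Gamma\le T$, list-decodable estimation \cite{CSV,CMY} locates the mean to within order $\sqrt{T/\alpha}$, but this does not isolate the group. Two results come closest to ours. The multifilter of Diakonikolas, Kane and Kongsgaard \cite{DKK} places most of such a group in a weighted set with $\Gamma=O(T\log^2(2/\alpha))$. Diakonikolas, Kane, Lee and Pittas \cite{DKLP} cluster mixtures whose components have sizes $\sigma_j$ and means separated by order $(\sigma_j+\sigma_k)/\sqrt\alpha$, using a convex relaxation to avoid the non-convex search for a set of small covariance. Mixtures with many outliers are treated in Ref.~\cite{Dmitriev}.

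We answer the question for a constant gap, with no model for the data. Our algorithms are randomised and return soft subsets, as EM does. For fixed accuracy parameters, they achieve the following in polynomial time: i) they produce containers with $\Gamma\le(1+\gamma)T/(1-\lambda)$, one of which holds a fraction $\lambda$ of any given subset with $\Gamma\le T$, so that the factor $\log^2(2/\alpha)$ is replaced by the optimal constant (Theorem~\ref{th:cont}); ii) they minimise $\Gamma$ within a factor $1+\gamma$ among soft subsets of any prescribed mass, down to that of a single point (Theorem~\ref{th:ptas}); iii) they list every subset that cannot be enlarged by more than a fraction $\xi\le1/4$ without multiplying its $\Gamma$ by more than $16$, up to a relative error $2\xi$ (Theorem~\ref{th:clusters}). The last statement covers every level of a hierarchy that has such a gap, and it allows nested clusters with coinciding means. We prove nothing about annealed EM itself.

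Several tools are borrowed. The entropy argument is that of multiplicative weights and boosting \cite{AHK,TTV}, and reweighting along random directions appears in Refs.~\cite{BKS,Eldan}. Extracting a core of small covariance by minimax duality and random signs goes back to Ref.~\cite{SCV}. Moving a centre with the help of a semidefinite program is done in Refs.~\cite{CDG,CFB}. The word ``container'' comes from combinatorics \cite{BMS,ST}. Our main observation is that an unknown group of small $\Gamma$ can be approached by a fixed amount of relative entropy, with a fixed probability, until it is captured. Since the initial relative entropy is at most $\log(1/\alpha)$, guessing all the moves has only a polynomial cost.

Section~\ref{sect:comp} introduces soft components and the elementary properties of $\Gamma$. Section~\ref{sect:cascade} defines the cascade and analyses its transitions. Section~\ref{sect:cont} derives the container theorem and the approximation scheme. Section~\ref{sect:clusters} applies them to multi-scale clustering.

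\section{Soft components and their critical temperature} \label{sect:comp}

The data are points $x_1,\dots,x_N\in\mathbb R^D$, of diameter $\Delta$, with positive weights $\pi_i$ summing to one. For a non-zero vector $w\ge0$, we define the mass and the mean by
\begin{equation}
|w|=\sum_i\pi_iw_i,\qquad \mu_w=\frac1{|w|}\sum_i\pi_iw_ix_i .
\end{equation}
For a centre $c\in\mathbb R^D$, we set
\begin{equation}
M_c(w)=\lambda_{\max}\Big(\sum_i\pi_iw_i(x_i-c)(x_i-c)^{\mathrm T}\Big).
\end{equation}
The \emph{critical temperature} $\Gamma(w)=M_{\mu_w}(w)/|w|$ is the top eigenvalue of the weighted covariance. It does not change when $w$ is rescaled.

A \emph{component}, or soft subset, is a non-zero $w\in[0,1]^N$. If $w$ lists the responsibilities of a Gaussian in EM, then $\Gamma(w)$ is the observable of Ref.~\cite{Bonnaire}. A set $S$ of indices is identified with its indicator $1_S$, so that $|S|$ denotes its mass. A \emph{density} is a vector $\rho\ge0$ with $|\rho|=1$. We write $\av f\rho=\sum_i\pi_i\rho_if_i$ and $\rho[H]=\av{1_H}\rho$. The symbols $\wedge$ and $\vee$ denote the pointwise minimum and maximum.

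The function $M_c(w)$ is monotone and subadditive in $w$, and it is smallest at $c=\mu_w$. Hence
\begin{equation} \label{eq:mono}
u\le w\ \Longrightarrow\ |u|\,\Gamma(u)\le|w|\,\Gamma(w).
\end{equation}
Minkowski's inequality, applied to one-dimensional projections, gives
\begin{align}
\sqrt{M_{c'}(w)}&\le\sqrt{M_c(w)}+\sqrt{|w|}\,\|c-c'\|, \label{eq:shift}\\
\sqrt{|w|}\,\|c-c'\|&\le\sqrt{M_c(w)}+\sqrt{M_{c'}(w)}. \label{eq:close}
\end{align}
It follows that two overlapping components can be merged at a bounded cost in temperature, however different their masses are.

\begin{lemma} \label{lem:glue}
Let $s,b$ be components with $\Gamma(s)\le\sigma^2$, $\Gamma(b)\le\tau^2$ and $|s\wedge b|\ge\lambda|s|$, where $0<\lambda\le1$. Then
\begin{equation} \label{eq:means}
\sqrt{\lambda|s|}\,\|\mu_s-\mu_b\|\le\sigma\sqrt{|s|}+\tau\sqrt{|b|},
\end{equation}
and $w=s\vee b$ satisfies
\begin{equation} \label{eq:glue}
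\frac{M_{\mu_b}(w)}{|w|}\le\tau^2+\Big[\sigma+\sqrt{\lambda^{-1}-1}\,(\sigma+\tau)\Big]^2 .
\end{equation}
The same bound holds for $\Gamma(w)$. It is at most $16\sigma^2$ when $\lambda=1/2$ and $\tau^2=5\sigma^2/2$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:close} applied to $s\wedge b$ gives Eq.~\eqref{eq:means}. Write $w=b+r$ with $r=s-s\wedge b$, so that $r\le s$ and $|r|\le(1-\lambda)|s|$. By Eq.~\eqref{eq:shift},
\begin{equation*}
\sqrt{M_{\mu_b}(r)}\le\sigma\sqrt{|s|}+\sqrt{(1-\lambda)|s|}\,\|\mu_s-\mu_b\| .
\end{equation*}
Insert Eq.~\eqref{eq:means}, add $M_{\mu_b}(b)\le\tau^2|b|$ and use $|s|,|b|\le|w|$. Finally, $5/2+(2+\sqrt{5/2})^2<16$.
\end{proof}

Let $\mathcal Y$ be the set of positive semidefinite matrices of trace one, and write $\|z\|_Y^2=z^{\mathrm T}Yz$. For a polytope $\mathcal K$ of weight vectors and a fixed centre $c$, the minimax theorem gives
\begin{equation} \label{eq:minimax}
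\min_{w\in\mathcal K}M_c(w)=\max_{Y\in\mathcal Y}\min_{w\in\mathcal K}\sum_i\pi_iw_i\|x_i-c\|_Y^2 .
\end{equation}
Both sides are semidefinite programs. The difficulty in minimising $\Gamma$ therefore lies in the unknown centre.

If $Y\in\mathcal Y$ has eigenvalues $y_j$ and orthonormal eigenvectors $v_j$, we call $g=\sum_j\pm\sqrt{y_j}\,v_j$, with independent fair signs, a \emph{direction drawn from $Y$}. It is a unit vector. The variable $g\cdot z$ is symmetric, has second moment $\|z\|_Y^2$ and has fourth moment at most $3\|z\|_Y^4$. The Paley--Zygmund inequality then gives
\begin{equation} \label{eq:PZ}
\Pr\big(g\cdot z\ge\tfrac12\|z\|_Y\big)\ge\tfrac12\cdot\tfrac{(3/4)^2}{3}=\tfrac3{32}.
\end{equation}

Running times are counted in real arithmetic, with semidefinite programming and diagonalisation treated as polynomial-time operations. At temperature $T$, ``polynomial'' includes a polynomial dependence on $N$, $D$ and $\log(2+\Delta^2/T)$.

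\section{Phase transitions in a cascade of reweightings} \label{sect:cascade}

We fix a temperature $T>0$ and an accuracy $\epsilon\in(0,1/2]$, and we set
\begin{equation}
\eta=\epsilon/128,\qquad\delta=\eta\epsilon/4 .
\end{equation}
The state of the cascade is a positive density $\rho$. A few remote points can make $\Gamma(\rho)$ large, so we test stability on a \emph{core}, from which a fraction $\eta$ of the mass may be removed. Let $\mathcal K(\rho)$ be the set of densities $\kappa\le\rho/(1-\eta)$. For such a density, $\rho$ is a mixture that gives weight $1-\eta$ to $\kappa$. Hence
\begin{equation} \label{eq:TV}
\big|\av f\rho-\av f\kappa\big|\le\eta\quad\text{for all }f\in[0,1]^N .
\end{equation}

The core is computed by alternating between the centre and the weights, starting from $\kappa=\rho$.
\begin{enumerate}
\item If $(1-\epsilon)\Gamma(\kappa)\le T$, stop and call the state \emph{stable}.
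\item Otherwise let $\kappa'$ minimise $M_{\mu_\kappa}$ over $\mathcal K(\rho)$. If $M_{\mu_\kappa}(\kappa')<(1-\eta)\Gamma(\kappa)$, replace $\kappa$ by $\kappa'$ and return to step 1. If not, stop and call the state \emph{unstable}.
\end{enumerate}
Each repetition multiplies $\Gamma(\kappa)$ by less than $1-\eta$, so there are $O(\eta^{-1}\log(2+\Delta^2/T))$ of them.

Consider an unstable state, and write $\mu=\mu_\kappa$ and $\Gamma=\Gamma(\kappa)$. Equation~\eqref{eq:minimax} supplies $Y\in\mathcal Y$ such that $q_i=\|x_i-\mu\|_Y^2/\Gamma$ satisfies
\begin{equation} \label{eq:dual}
\av q{\kappa'}\ge1-\eta\quad\text{for all }\kappa'\in\mathcal K(\rho).
\end{equation}
Draw a direction $g$ from $Y$ and put $u_i=g\cdot(x_i-\mu)/\sqrt\Gamma$. Let $a=\sqrt{\epsilon/8}$, and let $h$ clip a real number to the interval $[-3/a,3/a]$. We define two vectors in $[0,1]^N$,
\begin{align}
f_i^{\mathrm{con}}&=1-\min(1,\eta q_i),\\
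f_i^{\mathrm{dis}}&=\tfrac12+\tfrac a6\,h(u_i).
\end{align}
Reweighting by the first contracts the state, and reweighting by the second displaces it. They play the roles of the variance and position modes in the soft annealing of Ref.~\cite{Bonnaire}. The next lemma is a global counterpart of the linear instability studied there: it applies to every group below the temperature, however far away or however light.

\begin{lemma} \label{lem:unstable}
Suppose that the state is unstable, and let $p$ be any density with $\Gamma(p)\le T$. Choose $f=f^{\mathrm{con}}$ or $f=f^{\mathrm{dis}}$ by a fair coin. With probability at least $3/64$,
\begin{equation} \label{eq:adv}
\av fp-\av f\rho\ge\delta .
\end{equation}
\end{lemma}

\begin{proof}
Instability implies $\Gamma(p)<(1-\epsilon)\Gamma$. Let $d=\|\mu_p-\mu\|_Y$.

Suppose first that $d^2\le\epsilon\Gamma/2$. Since $\tr Y=1$,
\begin{equation*}
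\av qp\le\frac{\Gamma(p)+d^2}{\Gamma}\le1-\frac\epsilon2 .
\end{equation*}
We claim that
\begin{equation} \label{eq:trunc}
\av{\min(1,\eta q)}\rho\ge\eta(1-\eta)^2 .
\end{equation}
Let $G=\{i:\eta q_i\le1\}$. If $\rho[G]\le1-\eta$, the complement of $G$ alone contributes at least $\eta$. Otherwise $\rho1_G/\rho[G]$ belongs to $\mathcal K(\rho)$, and by Eq.~\eqref{eq:dual} the set $G$ contributes at least $\rho[G]\,\eta(1-\eta)$. This proves the claim. For $f^{\mathrm{con}}$, the left side of Eq.~\eqref{eq:adv} is therefore at least $\eta(\epsilon/2-2\eta)\ge\delta$.

Suppose now that $d^2>\epsilon\Gamma/2$. By Eq.~\eqref{eq:PZ}, we have $\av up\ge a$ with probability at least $3/32$. Assume that this happens. As $g$ is a unit vector, $u$ has variance at most one under both $\kappa$ and $p$, and it has mean zero under $\kappa$. For every real $t$,
\begin{equation*}
|h(t)-t|=(|t|-3/a)_+\le at^2/12 .
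\end{equation*}
Thus $\av{h(u)}\kappa\le a/12$. The vector $\tilde u=u-\av up+a$ is at most $u$ and has mean $a$ under $p$. Since $h$ is non-decreasing,
\begin{equation*}
\av{h(u)}p\ge\av{h(\tilde u)}p\ge a-\frac{a(1+a^2)}{12}\ge\frac{5a}6 .
\end{equation*}
Consequently $\av{f^{\mathrm{dis}}}p-\av{f^{\mathrm{dis}}}\kappa\ge a^2/8=2\eta$. By Eq.~\eqref{eq:TV}, the left side of Eq.~\eqref{eq:adv} is at least $\eta\ge\delta$.
\end{proof}

A stable state may sit on a group other than the one we are looking for, so a third move is needed. We fix a rule that assigns a threshold $\theta>0$ to each core. Two such rules are used in Sect.~\ref{sect:cont}. In a stable state, we put
\begin{equation}
H=\{i:\kappa_i\ge\theta\},\qquad f=1-1_H ,
\end{equation}
which pushes the state away from the points on which its core is concentrated. We say that a stable state \emph{captures} a density $p$ if
\begin{equation} \label{eq:capture}
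p[H]\ge\kappa[H]-2\eta .
\end{equation}

We can now define the cascade for a mass parameter $\alpha\in(0,1]$. It starts from $\rho_i=1$. At each step it computes the core, chooses $f$ as above according to whether the state is stable or unstable, and updates
\begin{equation} \label{eq:update}
\rho_i\ \longleftarrow\ \frac{\rho_i\,e^{4\delta f_i}}{\av{e^{4\delta f}}\rho}.
\end{equation}
The number of steps is drawn uniformly from $\{0,\dots,L\}$, where $L=\lfloor\log(1/\alpha)/(2\delta^2)\rfloor$. The output is the last state, together with its core.

\begin{proposition} \label{prop:cascade}
Let $s$ be any component with $|s|\ge\alpha$ and $\Gamma(s)\le T$. With probability at least $\alpha^{2/\delta^2}$, the output of the cascade is stable and captures $p=s/|s|$.
\end{proposition}

\begin{proof}
Consider the relative entropy $\Phi(\rho)=\av{\log(p/\rho)}p\ge0$. Initially $\Phi\le\log(1/\alpha)$, because $p\le1/\alpha$. Call a step good if its $f$ satisfies Eq.~\eqref{eq:adv}. Hoeffding's lemma \cite{Hoeffding} gives $\log\av{e^{4\delta f}}\rho\le4\delta\av f\rho+2\delta^2$. A good step therefore lowers $\Phi$ by
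\begin{equation*}
4\delta\av fp-\log\av{e^{4\delta f}}\rho\ge2\delta^2 ,
\end{equation*}
and the first $L+1$ steps cannot all be good.

From an unstable state, the step is good with probability at least $3/64$, by Lemma~\ref{lem:unstable}. From a stable state that does not capture $p$, it is always good, since Eq.~\eqref{eq:TV} gives
\begin{equation*}
\rho[H]-p[H]\ge\kappa[H]-\eta-p[H]>\eta\ge\delta .
\end{equation*}

Now run the cascade for $L$ steps. With probability at least $(3/64)^L$, every step taken before the first capturing state is good. On this event one of the states $0,\dots,L$ captures $p$. Otherwise $L$ good steps would have been made and one more would be possible. The independent choice of the number of steps selects a capturing state with probability at least $1/(L+1)\ge2^{-L}$. The total probability is at least $(3/128)^L\ge e^{-4L}\ge\alpha^{2/\delta^2}$.
\end{proof}

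The target $p$ is never modified in this argument. A filter deletes points of the target and must keep the total loss small over all its rounds, which is the source of the logarithms in Ref.~\cite{DKK}. Here every update is bounded, so a point that has been penalised can regain its weight.

\section{Containers and the lowest critical temperature} \label{sect:cont}

We say that a component $b$ \emph{holds a fraction $\lambda$} of $s$ if the points with $b_i=1$ carry at least a fraction $\lambda$ of the mass of $s$.

\begin{theorem} \label{th:cont}
Let $\lambda\in(0,1)$ and $\gamma\in(0,1]$. There are a constant $C=O(\gamma^{-4}(1-\lambda)^{-4})$ and a randomised procedure with the following property. Given any dataset, $T>0$ and $\alpha\in(0,1]$, it runs in polynomial time times $\log(2/\alpha)$, and it returns either nothing or a component $b$ with
\begin{equation} \label{eq:cont}
\Gamma(b)\le\frac{1+\gamma}{1-\lambda}\,T .
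\end{equation}
For each component $s$ with $|s|\ge\alpha$ and $\Gamma(s)\le T$, the output holds a fraction $\lambda$ of $s$ with probability at least $\alpha^C$.

In particular, with probability at least $1-e^{-N}$, a family obtained from $\lceil2N\alpha^{-C}\rceil$ runs has such a member for every subset $S$ with $|S|\ge\alpha$ and $\Gamma(S)\le T$.
\end{theorem}

\begin{proof}
Run the cascade with $\epsilon=\gamma(1-\lambda)/4$. As threshold, take the largest $\theta$ for which $\kappa[\{i:\kappa_i\ge\theta\}]\ge\lambda+2\eta$. If the output is stable, return $b=\min(1,\kappa/\theta)$.

We have $\theta b\le\kappa$, with equality wherever $\kappa_i\le\theta$. By the choice of $\theta$, these points have $\kappa$-mass at least $1-\lambda-2\eta$. Equation~\eqref{eq:mono} and stability give
\begin{equation*}
\Gamma(b)\le\frac{T}{(1-\epsilon)(1-\lambda-2\eta)}\le\frac{T}{(1-\lambda)(1-\gamma/4)^2},
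\end{equation*}
which implies Eq.~\eqref{eq:cont}. If the state captures $p=s/|s|$, then $p[H]\ge\lambda$ by Eq.~\eqref{eq:capture}, and $b=1$ on $H$. Proposition~\ref{prop:cascade} gives the probability, with $C=2/\delta^2$. The last assertion is a union bound over the $2^N$ subsets.
\end{proof}

The constant in Eq.~\eqref{eq:cont} cannot be improved, whatever computation is allowed.

\begin{proposition} \label{prop:sharp}
Let $\lambda\in(0,1)$ and $0<A<1/(1-\lambda)$. There are $\alpha,T>0$ and uniformly weighted datasets with $N\to\infty$ for which the following holds. If a family of components with $\Gamma\le AT$ has a member holding a fraction $\lambda$ of each subset with $|S|\ge\alpha$ and $\Gamma(S)\le T$, then it has $e^{\Omega(N)}$ members.
\end{proposition}

\begin{proof}
Choose a rational $T$ with $1-\lambda<T<\min(1,1/A)$, and put $t=(\lambda+T-1)/4$. Choose a rational $a\in(0,(1-T)/2)$ small enough, and $D$ large enough, that
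\begin{equation*}
\frac t{t+a}\Big(1-\frac1{Dt}\Big)>AT .
\end{equation*}
Place $aN$ points at the origin. Divide the others equally among the vertices $\sqrt D\,e_1,\dots,\sqrt D\,e_D$, where $(e_j)$ is the standard basis. Let $S$ consist of all the points at the origin and of equally many random copies of each vertex, so that these copies form a fraction $T$ of $S$. Then $|S|=\alpha:=a/(1-T)$ and $\Gamma(S)\le M_0(S)/|S|=T$.

Suppose that $b$ has mass $z_j\le1/D$ at the $j$th vertex, and let $z=\sum_jz_j$. The top eigenvalue is at least the trace divided by $D$, so
\begin{equation*}
\Gamma(b)\ge\frac z{|b|}-\frac{\sum_jz_j^2}{|b|^2}\ge\frac z{|b|}\Big(1-\frac1{D|b|}\Big).
\end{equation*}
Since $z\le|b|\le z+a$, the condition $\Gamma(b)\le AT$ forces $z<t$. Hence $b=1$ on at most a fraction $2t$ of all the copies. To hold a fraction $\lambda$ of $S$, it must equal one on at least a fraction $4t$ of the sampled copies. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, this has probability $e^{-\Omega(N)}$.
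\end{proof}

We turn to the lowest critical temperature that a component of mass $\alpha$ can have,
\begin{equation}
T_*(\alpha)=\min\{\Gamma(w):w\in[0,1]^N,\ |w|=\alpha\}.
\end{equation}
Here no particular group has to be covered, and the constant factor can be removed. We first show how to finish the search once the centre is known roughly.

\begin{lemma} \label{lem:descent}
Let $s$ be a component with $|s|=\alpha$ and $\Gamma(s)\le T$. Suppose that we are given $\alpha$, $T$, $B$, $\gamma>0$ and a point $c_0$ with $\|c_0-\mu_s\|^2\le BT$. By solving at most $1+4B/\gamma$ semidefinite programs, we can find, with probability at least $(3/32)^{4B/\gamma}$, a centre $c$ and a component $w$ of mass $\alpha$ such that
\begin{equation*}
M_c(w)\le(1+\gamma)\alpha T,\qquad\|c-\mu_s\|\le\|c_0-\mu_s\| .
\end{equation*}
\end{lemma}

\begin{proof}
Start from $c=c_0$. Minimise $M_c$ over the components of mass $\alpha$, and stop if the minimum is at most $(1+\gamma)\alpha T$. Otherwise take the matrix $Y$ of Eq.~\eqref{eq:minimax}. Testing it on $s$ gives $T+\|\mu_s-c\|_Y^2>(1+\gamma)T$. Draw $g$ from $Y$ and move $c$ to $c+\ell g$, where $\ell=\sqrt{\gamma T}/2$. By Eq.~\eqref{eq:PZ}, with probability at least $3/32$ we have $g\cdot(\mu_s-c)\ge\ell$. The move then lowers $\|c-\mu_s\|^2$ by at least $\ell^2=\gamma T/4$. At most $4B/\gamma$ such moves are possible in succession from $c_0$, and one is possible whenever the procedure has not stopped.
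\end{proof}

\begin{theorem} \label{th:ptas}
Given any dataset, $\alpha,\gamma\in(0,1]$ and $T>0$ with $T\ge T_*(\alpha)$, a randomised algorithm finds, with probability at least $1/2$, a component $w$ with
\begin{equation}
|w|=\alpha,\qquad\Gamma(w)\le(1+\gamma)T .
\end{equation}
Its running time is $(2/\alpha)^{O(\gamma^{-4})}$ times a polynomial.
\end{theorem}

\begin{proof}
Let $s$ attain $T_*(\alpha)$, and put $p=s/\alpha$. Run the cascade with $\epsilon=\gamma/4$ and the constant threshold $\theta=1/(2\alpha)$. Suppose that its output captures $p$.

If $\kappa[H]\le4\eta$, return
\begin{equation*}
w=\frac{\alpha\,\kappa\,(1-1_H)}{1-\kappa[H]} .
\end{equation*}
This vector has mass $\alpha$ and entries at most one. By Eq.~\eqref{eq:mono}, $\Gamma(w)\le T/[(1-\epsilon)(1-4\eta)]\le(1+\gamma)T$.

If $\kappa[H]>4\eta$, then $p[H]>2\eta$ by Eq.~\eqref{eq:capture}. On $H$ we have $p\le1/\alpha\le2\kappa$, so $|p\wedge\kappa|\ge\eta$. Apply Eq.~\eqref{eq:close} to $p\wedge\kappa$ and use $\Gamma(\kappa)\le2T$. This gives $\|\mu_\kappa-\mu_s\|^2\le6T/\eta$, and Lemma~\ref{lem:descent} with $c_0=\mu_\kappa$ and $B=6/\eta$ produces $w$.

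One run succeeds with probability at least $\alpha^{O(\gamma^{-4})}e^{-O(\gamma^{-2})}$. Success can be checked, so it suffices to repeat.
\end{proof}

Further repetition makes the failure probability as small as desired. When $T_*(\alpha)>0$, we can lower $T$ from $\Delta^2$ by factors $1+\gamma$ until the search fails, which determines $T_*(\alpha)$ within a factor $(1+\gamma)^2$. The value $T_*(\alpha)=0$ occurs only when a single location carries mass at least $\alpha$. For $\alpha\ge1/N$ we thus have a polynomial-time approximation scheme.

As a consequence, one can approach the smallest number of stable components needed at a given temperature, even when these components overlap.

\begin{corollary}
Suppose that there are components $s_1,\dots,s_K$ with $\sum_ks_k=1$ pointwise and $\Gamma(s_k)\le T$. Given $K$, $T$ and $\zeta\in(0,1)$, a randomised algorithm finds, with high probability, at most $\lceil2K\log(1/\zeta)\rceil$ components with $\Gamma\le4T/\zeta$, pointwise sum at most one and total mass at least $1-\zeta$. Its running time is polynomial, also in $K$ and $\log(1/\zeta)$.
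\end{corollary}

\begin{proof}
Let $r\in[0,1]^N$ be the weight not yet assigned, and suppose that $|r|>\zeta$. The products $rs_k$ with $|rs_k|<\zeta|s_k|/2$ have total mass less than $|r|/2$. Some other $k$ therefore has $|rs_k|\ge|r|/(2K)$, and $\Gamma(rs_k)\le2T/\zeta$ by Eq.~\eqref{eq:mono}. Apply Theorem~\ref{th:ptas} to the weights $\pi_ir_i/|r|$, with $\alpha=1/(2K)$, $\gamma=1$ and temperature $2T/\zeta$. We obtain $w\le r$ with $|w|=|r|/(2K)$ and $\Gamma(w)\le4T/\zeta$. Subtract it from $r$ and repeat.
\end{proof}

\section{Multi-scale clusters} \label{sect:clusters}

In this section the points are distinct and $\pi_i=1/N$. We write $\Delta_0$ for the smallest distance between two points, and ``polynomial'' refers to $N$, $D$ and $\log(2\Delta/\Delta_0)$. To express a gap in the cascade of transitions without reference to an algorithm, we require every group from which a cluster could have split to have a much higher critical temperature.

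\begin{definition}
A component $s$ is a \emph{$(\Lambda,\xi)$-cluster} if every component $w\ge s$ with $\Gamma(w)\le\Lambda\Gamma(s)$ has mass $|w|\le(1+\xi)|s|$.
\end{definition}

The definition is invariant under rescaling of the data, and it involves neither the dimension nor a number of clusters.

\begin{theorem} \label{th:clusters}
Fix $\gamma\in(0,1/4]$. There is a randomised polynomial-time algorithm, whose only input is the dataset, that returns a list of components. With probability at least $1-e^{-N}$, the following holds for all $\xi\le1/4$ and all subsets $S$ that are $(16,\xi)$-clusters. The list contains a component $u$ with $|u|=|S|$ and
\begin{equation} \label{eq:recover}
\frac1N\sum_i|u_i-1_S(i)|\le2\xi|S|,\quad\Gamma(u)\le(1+\gamma)\Gamma(S).
\end{equation}

Moreover, given $\Lambda\ge1$ and $\xi\le1/4$, the list can be pruned in polynomial time. With probability at least $1-e^{-N}$, only $(\Lambda,\xi)$-clusters remain. No $u$ of mass $|S|$ that satisfies Eq.~\eqref{eq:recover} for a $(64\Lambda,\xi)$-cluster $S$ is removed.
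\end{theorem}

\begin{proof}
We put all singletons in the list. They are $(\Lambda,0)$-clusters for every $\Lambda$, and we never prune them. A component of mass at least $2/N$ gives probability at most $1/2$ to each point. Its covariance has trace at least $\Delta_0^2/4$ and rank at most $N$, so its $\Gamma$ lies in $[\Delta_0^2/(4N),\Delta^2]$. We cover this interval by a geometric grid of ratio $1+\gamma/3$.

For each $T$ in the grid and each $\alpha\in\{2/N,\dots,1\}$, we run the procedure of Theorem~\ref{th:cont} with $\lambda=1/2$ and accuracy $\gamma/3$. If it returns $b$, we run the procedure of Lemma~\ref{lem:descent} from $c_0=\mu_b$, with $B=16$ and accuracy $\gamma/3$. We add its output $u$, if any, to the list.

\emph{Recovery.} Let $S$ be a $(16,\xi)$-cluster with mass $\alpha\ge2/N$, mean $m$ and $\Gamma(S)=\sigma^2$. Consider the grid value with $\sigma^2\le T\le(1+\gamma/3)\sigma^2$, and note that $(1+\gamma/3)^2\le1+\gamma$. With probability at least $N^{-C}$, the component $b$ holds half of $S$ and $\Gamma(b)\le5\sigma^2/2$. Lemma~\ref{lem:glue} then gives $\Gamma(1_S\vee b)\le16\sigma^2$. As $S$ is a cluster, $|b|\le5\alpha/4$, and Eq.~\eqref{eq:means} yields
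\begin{equation*}
\|\mu_b-m\|\le\sqrt2\,\big(1+\sqrt{25/8}\big)\sigma\le4\sigma .
\end{equation*}
With a probability bounded below in terms of $\gamma$ alone, Lemma~\ref{lem:descent} now gives $u$ and $c$ with $|u|=\alpha$, $M_c(u)\le(1+\gamma)\alpha\sigma^2$ and $\|c-m\|\le4\sigma$. This proves the bound on $\Gamma(u)$.

By Eq.~\eqref{eq:shift}, $M_m(u)\le30\alpha\sigma^2$. Let $u'$ be the part of $u$ outside $S$. The component $1_S+u'/2$ has $M_m\le16\alpha\sigma^2$, hence $\Gamma\le16\sigma^2$. It follows that $|u'|\le2\xi\alpha\le\alpha/2$, so $|u\wedge1_S|\ge\alpha/2$. A second use of Lemma~\ref{lem:glue} gives $\Gamma(1_S\vee u)\le16\sigma^2$, which improves the bound to $|u'|\le\xi\alpha$. Since $u$ and $S$ have equal masses, Eq.~\eqref{eq:recover} follows. Repeating each run $O(N^{C+1})$ times makes the failure probability for $S$ at most $e^{-2N}$, and we take a union bound over subsets.

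\emph{Pruning.} For a non-singleton $u$ in the list, put $T=\Lambda\Gamma(u)$. Run the procedure of Theorem~\ref{th:cont} polynomially many times, with $\lambda=1/2$, accuracy $1/4$ and $\alpha=|u|$. For each output $b$, solve the semidefinite program
\begin{equation} \label{eq:prune}
\max\{|w|:u\le w\le1,\ M_{\mu_b}(w)\le16T|w|\}.
\end{equation}
Remove $u$ if one of these programs has a value larger than $(1+\xi)|u|$.

If $u$ is not a $(\Lambda,\xi)$-cluster, fix $s\ge u$ with $\Gamma(s)\le T$ and $|s|>(1+\xi)|u|$. As soon as some $b$ holds half of $s$, Lemma~\ref{lem:glue} shows that $s\vee b$ is feasible in Eq.~\eqref{eq:prune}, and $u$ is removed. Polynomially many runs make this happen for all such $u$ with probability at least $1-e^{-N}$.

Conversely, let $u$ satisfy Eq.~\eqref{eq:recover} for a $(64\Lambda,\xi)$-cluster $S$ with $|S|=|u|$ and $\Gamma(S)=\sigma^2$. Any feasible $w$ has $\Gamma(w)\le20\Lambda\sigma^2$ and $|w\wedge1_S|\ge|S|/2$. By Eq.~\eqref{eq:glue},
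\begin{equation*}
\Gamma(1_S\vee w)\le\big[20+(2+\sqrt{20})^2\big]\Lambda\sigma^2\le64\Lambda\sigma^2 .
\end{equation*}
Hence $|w|\le(1+\xi)|S|$, and $u$ is kept.
\end{proof}

Rounding $u$ at $1/2$ gives an ordinary subset that differs from $S$ by a mass of at most $4\xi|S|$. We close by relating the definition to the three situations examined numerically in Ref.~\cite{Bonnaire}.

\emph{Hierarchies.} Any two clusters are nearly nested or have a small overlap. More precisely, let $S$ be a $(\Lambda,\xi)$-cluster with $\Lambda\ge6$, and let $S'$ be any subset with $\Gamma(S')\le\Gamma(S)$. Then either $|S'\setminus S|\le\xi|S|$, or
\begin{equation}
|S\cap S'|<\frac5{\Lambda-1}\min(|S|,|S'|).
\end{equation}
Indeed, if the second alternative fails, apply Lemma~\ref{lem:glue} with $s$ the lighter set and $\lambda=5/(\Lambda-1)$. The Cauchy--Schwarz inequality gives $(1+2\sqrt{\lambda^{-1}-1})^2\le5/\lambda$. Thus $\Gamma(S\cup S')\le\Lambda\Gamma(S)$, and the first alternative holds.

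\emph{Separated groups.} Suppose that sets $S_j$ of mass at least $\alpha$ partition the data, with $\Gamma(S_j)\le\sigma_j^2$ and $\sigma_j>0$. Suppose also that their means satisfy
\begin{equation*}
\|m_j-m_k\|\ge R(\sigma_j+\sigma_k)/\sqrt\alpha\quad(j\ne k),
\end{equation*}
which is the separation condition of Ref.~\cite{DKLP}. If $\Lambda\ge1$ and $R^2\ge16\Lambda$, each $S_k$ is a $(\Lambda,16\Lambda/R^2)$-cluster. To see this, let $w\ge1_{S_k}$ have $\Gamma(w)\le\Lambda\sigma_k^2$. Then $\alpha\|\mu_w-m_k\|^2\le M_{\mu_w}(w)\le\Lambda\sigma_k^2$, so that $\|\mu_w-m_j\|\ge\|m_k-m_j\|/2$ for $j\neq k$. Equation~\eqref{eq:close} applied to $w1_{S_j}$, followed by the Cauchy--Schwarz inequality, gives
\begin{equation*}
|w1_{S_j}|\le4\alpha\,(\Lambda|w|+|S_j|)/R^2 .
\end{equation*}
Summing over at most $1/\alpha$ indices gives $|w|-|S_k|\le8\Lambda|w|/R^2$, which proves the claim. For $R\ge32$, all these groups therefore appear in our list, whatever their masses. The output differs from that of Ref.~\cite{DKLP}, which consists of disjoint sets.

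\emph{Nested groups.} Let $0<\xi\le1$, and suppose that every component $b$ supported outside $S$ with $|b|>\xi|S|$ has $\Gamma(b)>2\Lambda\Gamma(S)/\xi$. By Eq.~\eqref{eq:mono}, $\Gamma(1_S+b)\ge\xi\Gamma(b)/2>\Lambda\Gamma(S)$, so $S$ is a $(\Lambda,\xi)$-cluster. A tight group in such a background is thus found wherever it lies, even at the centre of the background. The required ratio of sizes does not grow as the group becomes a smaller fraction of the data.

\section{Conclusions}

We have shown that a constant gap in critical temperature is enough to make a cluster computable. In any finite set of points and in any dimension, all subsets with a gap of $16$ and a tolerance $\xi\le1/4$ can be listed in randomised polynomial time, with relative error $2\xi$. The same cascade gives containers with the optimal trade-off between coverage and temperature, and it approximates the lowest critical temperature of a soft component of given mass to any fixed accuracy. The observable proposed in Ref.~\cite{Bonnaire} therefore supports a multi-scale description of data that needs no generative model.

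The results have clear limits. The exponent $2/\delta^2$ is very large, and we make no claim of practical efficiency. The list may contain many near-copies of a cluster, and we have proved nesting only approximately and for pairs. The constant $16$ has not been optimised. We do not know whether every fixed gap $\Lambda>1$ suffices for recovery, with an error proportional to $\xi$, although Theorem~\ref{th:ptas} shows that the lowest critical temperature can be resolved that finely.

\end{document}
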